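# Level sets from bounded-degree neighborhood graphs via peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

SNG-DBSCAN compares each point with a random sample of the others and keeps the points that find at least MinPts neighbors. When the sampled graph has bounded average degree, this test is too noisy to locate any level set. We ask what happens if it is repeated on the surviving points, with no new queries, until nothing changes. We show that the survivors have a deterministic limit shape governed by two constants. For MinPts $=2$, a collapse starts wherever the expected degree is below $3.351$, and spreads through all adjoining regions where it is below $3.588$. For level sets with smooth boundary and sufficiently deep valleys, this gives a Hausdorff error bound whose stochastic term is that of the *full* neighborhood graph. For boundary exponents $\beta\le1$, the rate $\widetilde O(n^{-1/(2\beta+D)})$ of DBSCAN is attained, cluster by cluster, with MinPts $=2$ and $O(n)$ sampled edges.

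## 1 Introduction

DBSCAN [8] calls a point a core-point if it has at least MinPts neighbors within distance $\epsilon$, and forms clusters from the connected components of the core-points. Jiang, Jang and Łącki [12] proposed SNG-DBSCAN, which runs the same procedure after examining only a fraction $s$ of the pairs.

Subsampling has a statistical price. In $\mathbb R^D$, the density estimate being thresholded has standard deviation of order $(sn\epsilon^D)^{-1/2}$, against $(n\epsilon^D)^{-1/2}$ on the full graph. If the sampled degree $sn\epsilon^D$ and MinPts are constants, core-points appear throughout the support of the distribution. Constant MinPts is nevertheless a natural setting, and all the large experiments in [12] use MinPts $=2$.

We study the following question. *What does the subsampled graph estimate if the neighbors that certify a core-point must be core-points themselves?*

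The largest set with this property is found by peeling: delete the points that fail the test, and repeat. Since deletions trigger further deletions, the roughly $n\epsilon^D$ points of a neighborhood retain or lose their core collectively. We show that this pools their observations about as well as counting all of their neighbors would. There are two results.

* **The limit shape (Theorem 1).** One might expect the core to occupy the region where the expected degree exceeds the classical core threshold $a$ of a random graph. In fact its boundary lies at the larger *orientability* threshold $b$. An enclosed valley is removed if its floor is below $a$, and survives if its floor is above $a$.
* **The rate (Theorem 2).** If the density decays with exponent $\beta$ outside a smooth level set with deep enough valleys, each component is recovered with Hausdorff error
$$O\Big(\big(\epsilon+\sqrt{\log n/(n\epsilon^D)}\big)^{1/\beta}+\epsilon\log n\Big).$$
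The sampling rate does not appear, although it is only of order $1/(n\epsilon^D)$. At any smaller order, almost all vertices would be isolated.

## 2 Related Work

DBSCAN estimates level sets at rate $\widetilde O(n^{-1/(2\beta+D)})$ when MinPts is about $n^{2\beta/(2\beta+D)}$ [11]. DBSCAN++ [10] attains this rate by computing complete neighborhoods for a subset of the points. It uses the same order of queries as we do, up to logarithms, and needs weaker assumptions on the level set. Both methods rely on accurate counts at individual points. In our graph, a typical point sees only a constant number of neighbors.

Aamari, Arias-Castro and Berenfeld [1] studied cores of the full neighborhood graph with diverging degrees. Their continuum coreness also involves two levels, in the ratio $1:2$, and our set $W$ below is modeled on their Lemma 5.8. In that setting individual degrees concentrate, which fails here.

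For sparse random graphs, the core threshold is due to Pittel, Spencer and Wormald [16] and the orientability threshold to [6, 9]. Riordan [17] treated inhomogeneous graphs with a fixed kernel.

Spatial structure can move a peeling threshold from the first value to the second. Coding theorists call this *threshold saturation* [15, 21], and Walzer [19] proved it for hypergraphs arranged along a line. Kasai [13] recently showed that decoding spreads from a bounded seed in every dimension. The results of [13, 19] concern homogeneous systems at a fixed distance from the threshold, with the local population tending to infinity at fixed geometry.

Our front estimate builds on the integration identity of [15]. It also uses a comparison of spheres with planes and an auxiliary obstacle, both of which appear in [13, 20]. The new points are these:

* We control the random graph itself while the geometry grows, at distance $O(\epsilon+\sqrt{\log n/(n\epsilon^D)})$ from the threshold.
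* We do so on both sides of the threshold, for a non-constant density.
* We bound the width of the front logarithmically.

The random thresholds in Lemma 1 follow ideas of Sellke [18] and of Kempe, Kleinberg and Tardos [14]. Giant components of bounded-degree sparsifications, without peeling, are studied in [5].

## 3 Algorithm

> **Algorithm 1: Peeled SNG-DBSCAN**
>
> **Inputs:** $X=\{x_1,\dots,x_n\}$, sample size $m$, radius $\epsilon$, and $k=\text{MinPts}\ge2$.
>
> 1. Independently for each $i$, draw a uniform $m$-subset $Q_i$ of $[n]\setminus\{i\}$. Add the arc $i\to j$ to $G$ if $j\in Q_i$ and $|x_i-x_j|\le\epsilon$.
> 2. Set $S_0=[n]$. Let $S_{j+1}$ consist of the vertices of $S_j$ with at least $k$ arcs into $S_j$. Call the limit $S$ the *core*.
> 3. **Return** as clusters the components of $G[S]$ with at least $\log n$ vertices.

Components always ignore the direction of arcs, and we identify $i$ with $x_i$. The set $S$ is the largest one in which every member has at least $k$ arcs into the set.

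The sampling rate is $s=m/(n-1)$. The algorithm of [12] stores undirected edges, while its analysis treats a degree as the number of hits among a point's own queries. We adopt the latter convention.

Step 1 makes $nm$ non-adaptive similarity queries. With a queue of deleted vertices, Steps 2 and 3 take time linear in the size of $G$.

## 4 Theoretical Analysis

The points are i.i.d. with density $f$ on $\mathbb R^D$. Let $v_D$ be the volume of the unit ball, and put
$$t=mv_D\epsilon^D,\qquad \mu=tf,\qquad \xi=\epsilon+\sqrt{\frac{\log n}{n\epsilon^D}}.$$
A point at $x$ has about $\mu(x)$ outgoing arcs on average.

**Assumption 1.** The density $f$ is continuous and compactly supported, and $k\ge2$ is fixed. As $n\to\infty$, we have $t\to t_0\in(0,\infty)$ and $\xi(\log n)^D\to0$.

Thus $G$ has $O(n)$ arcs in expectation, and
$$s\asymp (n\epsilon^D)^{-1}=o\big((\log n)^{-2D-1}\big).\tag{1}$$
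Positive constants $c,C$ may change from line to line and never depend on $n$. We write w.h.p. for "with probability tending to one".

Let $\psi(y)=\mathbb P(\mathrm{Poisson}(y)\ge k)$, with $\psi(y)=0$ for $y\le0$ and $\psi(\infty)=1$. Define
$$a=\min_{y>0}\frac{y}{\psi(y)},\qquad b=\min_{y>0}\frac{y^2}{2\int_0^y\psi},$$
with minimizers $y_a$ and $y_b$. Then $a<b$ and $y_a<y_b$ (see the Appendix). For $k=2$ we have $a\approx3.351$ and $b\approx3.588$. These are the mean degrees at which an Erdős–Rényi graph acquires a $(k+1)$-core and ceases to be $k$-orientable, although the proofs do not use this fact.

We first describe the limit for an arbitrary density, and then give rates at a chosen level.

### 4.1 The Limit Shape of the Clusters

The argument has three parts.

1. We replace the arcs by independent thresholds, and trap the core between two deterministic profiles (Lemmas 1 and 2).
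2. We determine where these profiles are large and where they are negligible (Lemma 3).
3. We pass from the local size of the core to its components (Lemma 4).

Let $N_i$ be the set of other sample points within $\epsilon$ of $x_i$. The first lemma is exact and uses no geometry.

**Lemma 1.** Fix $X$. Let $\theta_1,\dots,\theta_n$ be independent copies of the $k$-th smallest element of a uniform $m$-subset of $[n-1]$. Then $S$ has the law of the largest set $S'$ such that $|N_i\cap S'|\ge\theta_i$ for all $i\in S'$. Moreover, given the sequence $(S_j)$, the sets $Q_i$ for $i\in S$ are independent, and each is uniform subject to $|Q_i\cap N_i\cap S|\ge k$.

For a function $y$ on $\mathbb R^D$ and a ball $B$, set
$$I_B(y)=\frac1{v_D\epsilon^D}\int_B\mu\,\psi(y),\qquad Ty(z)=I_{B(z,\epsilon)}(y).$$
Let $M=t_0\|f\|_\infty+2b+1$ and $\eta=C_1\xi$. For large $n$, iterating the monotone map $y\mapsto Ty\pm\eta$ from the constant $M$ gives a decreasing sequence. Its limit $y^\pm$ satisfies $y^\pm=Ty^\pm\pm\eta$. By induction,
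$$y\le Ty-\eta\quad\Longrightarrow\quad y\le y^-.\tag{2}$$

**Lemma 2.** Suppose Assumption 1 holds and $C_1$ is a sufficiently large constant. W.h.p., every ball $B$ of radius at most $\epsilon$ satisfies
$$I_B(y^-)-\eta\le s|S\cap B|\le I_B(y^+)+\eta,\qquad \big|s|X\cap B|-I_B(\infty)\big|\le\eta.$$

The next lemma shows that errors of size $\eta$ move the threshold $b$ by only $O(\xi)$, however many rounds of peeling occur.

**Lemma 3.** Suppose Assumption 1 holds, and fix $r>0$ and $a'<a$. There are constants $C_2,C_3$ such that the following holds for large $n$, with $\gamma_0=C_2\xi$ and $\delta=C_3\epsilon\log n$. Call $z$ *low* if $\mu\le(1-\gamma_0)b$ on $B(z,3r)$, and *high* if $\mu\ge(1+\gamma_0)b$ there.

(i) If a path of low points joins $z$ to a point $z_0$ with $\mu\le a'$ on $B(z_0,3r)$, then $y^+\le3\eta$ on $B(z,3r-\delta)$.

(ii) If $z$ is high, then $y^-\ge y_b$ on $B(z,3r-\delta)$.

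Partition $\mathbb R^D$ into grid cubes of side $\epsilon/(2\sqrt D)$, called *cells*. Points in equal or touching cells are within $\epsilon$ of each other.

**Lemma 4.** Under Assumption 1, the following hold w.h.p.

(i) Each cell contains at most $(\log n)^2$ points of $S$ that belong to no cluster.

(ii) No cluster contains a point $x$ such that $y^+\le3\eta$ on $B(x,5\epsilon\log n)$.

(iii) Let $V$ be any connected set such that $y^-\ge y_b$ within distance $7\epsilon\log n$ of $V$. Each cell meeting $V$ contains at least $c/s$ points of $S$. A single cluster contains all but $(\log n)^2$ of these points in every such cell.

Write $\mu_0=t_0f$ and define two open sets.

* $E$ is the union of the components of $\{\mu_0<b\}$ that meet $\{\mu_0<a\}$.
* $W$ is the union of the bounded open sets $V$ with $\mu_0>a$ on $\overline V$ and $\mu_0>b$ on $\partial V$.

In particular, $W$ contains $\{\mu_0>b\}$.

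**Theorem 1.** Suppose Assumption 1 holds.

(i) Any fixed compact subset of $E$ contains no clustered point, w.h.p.

(ii) For $x\in W$, the fraction of sample points in $B(x,\epsilon)$ that are clustered converges in probability to $\psi(y)$, where $y>y_a$ is the largest solution of $y=\mu_0(x)\psi(y)$.

(iii) For all but countably many $t_0$, the complement of $E\cup W$ has Lebesgue measure zero.

**Remark 1.** Where $a<\mu_0(x)<b$, the outcome is not determined by the density near $x$. It depends on whether the surrounding valley dips below $a$ somewhere, possibly far away.

### 4.2 Recovering the Clusters at a Given Level

Fix $\lambda>0$ and let $L=\{f\ge\lambda\}$. The first condition below is the lower half of the regularity assumption in [12]. The second bounds the curvature. The third lets the collapse start in every valley, and Theorem 1 shows that its constant $a/b$ cannot be increased. For $k=2$, it asks for a dip of about $6.6\%$ below $\lambda$.

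**Assumption 2.**

* There are $\beta,\check C,r_c>0$ such that $\lambda-f(x)\ge\check C\,d(x,L)^\beta$ whenever $0<d(x,L)\le r_c$.
* $L$ is a nonempty compact $D$-dimensional manifold with $C^2$ boundary. Its components are $L_1,\dots,L_\ell$.
* Every component of $\mathbb R^D\setminus L$ contains a point where $f<(a/b)\lambda$.

**Theorem 2.** Let $f$ be continuous and compactly supported, let $k\ge2$, and suppose Assumption 2 holds. There is a constant $C$ with the following property. Suppose that $\xi(\log n)^D\to0$ and $C\xi\le\gamma\to0$. Set
$$m=\Big\lceil\frac{(1+\gamma)\,b}{\lambda v_D\epsilon^D}\Big\rceil,\qquad h=C\big(\gamma^{1/\beta}+\epsilon\log n\big).$$
Then w.h.p. the union of the clusters returned by Algorithm 1 is within Hausdorff distance $h$ of $L$. The $\ell$ largest clusters can be labeled $\widehat L_1,\dots,\widehat L_\ell$ so that
$$d_{\mathrm{Haus}}(\widehat L_i,L_i)\le h\qquad(i=1,\dots,\ell),$$
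and any remaining clusters contain $o(n)$ points in total.

**Remark 2.** Let $\beta\le1$, which includes the usual case of a nonvanishing gradient on $\partial L$. Taking $\epsilon=(\log n/n)^{1/(2\beta+D)}$ and $\gamma=C\xi$ gives
$$h=O\big((\log n/n)^{1/(2\beta+D)}\log n\big),$$
with $O(n^{1+D/(2\beta+D)})$ queries and $O(n)$ arcs in expectation. The choice $\gamma=\xi\log n$ avoids the unknown constant at a polylogarithmic cost.

For $\beta>1$, the curvature term $\epsilon^{1/\beta}$ makes our rate slower than that of DBSCAN. We do not claim minimax optimality within the class of smooth boundaries.

## 5 Conclusion

Repeating the core-point test turns a subsampled graph of bounded average degree into a consistent level-set estimator. Under Assumption 2 with $\beta\le1$, it has the rate known for the full graph, up to logarithms. The level it selects is set by the orientability threshold.

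The results are asymptotic, and we report no experiments. Lemma 1 uses the independence of the samples $Q_i$, so the corresponding statements for the undirected core remain open.

## Broader Impact

This work is theoretical. Anyone applying the method should note that it discards a constant fraction of the points even inside clusters. Deletion alone is therefore not evidence that a point is an outlier.

## References

[1] E. Aamari, E. Arias-Castro, C. Berenfeld. From graph centrality to data depth (also titled *The coreness and H-index of random geometric graphs*). arXiv:2105.03122.

[2] A. Barbour, L. Holst, S. Janson. *Poisson Approximation*. Oxford, 1992.

[3] C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures Algorithms*, 2013.

[4] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

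[5] N. Broutin, L. Devroye, G. Lugosi. Almost optimal sparsification of random geometric graphs. *Ann. Appl. Probab.*, 2016.

[6] J. Cain, P. Sanders, N. Wormald. The random graph threshold for k-orientability and a fast algorithm for optimal multiple-choice allocation. SODA, 2007.

[7] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] M. Ester, H.-P. Kriegel, J. Sander, X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. KDD, 1996.

[9] D. Fernholz, V. Ramachandran. The k-orientability thresholds for $G_{n,p}$. SODA, 2007.

[10] J. Jang, H. Jiang. DBSCAN++: Towards fast and scalable density clustering. ICML, 2019.

[11] H. Jiang. Density level set estimation on manifolds with DBSCAN. ICML, 2017.

[12] H. Jiang, J. Jang, J. Łącki. Faster DBSCAN via subsampled similarity queries. NeurIPS, 2020.

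[13] K. Kasai. Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC. arXiv:2609.24568.

[14] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[15] S. Kudekar, T. Richardson, R. Urbanke. Wave-like solutions of general one-dimensional spatially coupled systems. arXiv:1208.5273.

[16] B. Pittel, J. Spencer, N. Wormald. Sudden emergence of a giant k-core in a random graph. *J. Combin. Theory Ser. B*, 1996.

[17] O. Riordan. The k-core and branching processes. *Combin. Probab. Comput.*, 2008.

[18] T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.*, 1983.

[19] S. Walzer. Peeling close to the orientability threshold: spatial coupling in hashing-based data structures. SODA, 2021.

[20] H. Weinberger. Long-time behavior of a class of biological models. *SIAM J. Math. Anal.*, 1982.

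[21] A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inform. Theory*, 2014.

## Appendix A: Proofs

We use three standard facts.

* **Poisson approximation** [2, Theorem 6.A]. The number of elements of a fixed $j$-set in a uniform $m$-subset of $[n-1]$ is within total variation distance $(m+j)/(n-1)$ of $\mathrm{Poisson}(js)$.
* **Relative deviations** [4, Theorem 5.1]. Suppose a class of sets induces at most $n^C$ subsets on any $2n$ points. With probability at least $1-1/n$, every member $F$ satisfies $|P_nF-PF|\le C'\big(\sqrt{PF\log n/n}+\log n/n\big)$. Here $P_n$ is the empirical measure and $C'$ depends only on $C$.
* **Tree counting** [3]. In a graph of maximum degree $\Delta$, a given vertex lies in at most $(e\Delta)^{u-1}$ subtrees with $u$ vertices.

We also need some properties of $\psi$. It is nondecreasing and $1$-Lipschitz, and $\psi(y)\le y^2/2$. The function $y\psi'-\psi$ starts at zero and has derivative $y\psi''$. It therefore increases on $(0,k-1)$ and then decreases to $-1$. Hence $\chi(y)=\psi(y)/y$ has positive derivative before $y_a$ and negative derivative afterwards, and it tends to zero at both ends.

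The quantity $2y^{-2}\int_0^y\psi$ is a weighted average of $\chi$ over $(0,y)$. Its maximum is thus attained, and $a<b$. Put
$$U(y)=\frac{y^2}2-b\int_0^y\psi\ \ge\ 0.$$
The derivative $U'=y(1-b\chi)$ has exactly two positive zeros. They are simple and lie on either side of $y_a$, and the signs of $U'$ are $+,-,+$. Since $U(y_b)=0$, the second zero is $y_b$. Using also $U(y)\sim y^2/2$ at zero and at infinity, we obtain
$$b\psi(y_b)=y_b,\qquad b\psi'(y_b)<1,\qquad U(y)\ge c\min\{y^2,(y-y_b)^2\}\quad(y\in\mathbb R).\tag{3}$$

### Proof of Lemma 1

Say that $i$ *passes against* a set $A$ if $|Q_i\cap N_i\cap A|\ge k$ in the original model, or if $|N_i\cap A|\ge\theta_i$ in the threshold model. These events have the same probability, and both are increasing in $A$. In each model, the set in question is the limit of peeling with the corresponding test.

Fix a sequence $[n]=A_0\supseteq A_1\supseteq\cdots$ with limit $A$. Peeling follows this sequence exactly when both of the following hold:

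* each $i\in A_j\setminus A_{j+1}$ fails against $A_j$ and, if $j\ge1$, passes against $A_{j-1}$;
* each $i\in A$ passes against $A$.

The condition on $i$ involves only $Q_i$, or only $\theta_i$. Since the tests are nested, it has the same probability in both models. Independence over $i$ gives both assertions. ∎

### Proof of Lemma 2

By Lemma 1 we may work with $S'$, taking the $\theta_i$ independent of $X$. Let $\tau_i=s(\theta_i+1)$. Poisson approximation with $j=\lfloor y/s\rfloor-1$ gives
$$|\mathbb P(\tau_i\le y)-\psi(y)|\le C(s+\epsilon^D)\le C\xi\qquad(y\le M),$$
where the case $y<s$ is immediate. For a function $y$, write $\Gamma(y)=\{i:\tau_i\le y(x_i)\}$.

Let $y_0=M$ and $y_{j+1}=Ty_j+\eta$. The functions $\infty\ge y_0\ge y_1\ge\cdots\ge y^-$ are deterministic. Their subgraphs $\{(x,\tau):\tau\le y(x)\}$ are nested, so they induce at most $2n+1$ subsets on $2n$ points. Balls have finite VC dimension [7]. The relative deviation bound therefore applies to the i.i.d. pairs $(x_i,\tau_i)$ and all sets $\{x\in B,\ \tau\le y(x)\}$, with constants independent of $C_1$.

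For balls of radius at most $\epsilon$, these sets have probability $O(\epsilon^D)$, and $s(\sqrt{n\epsilon^D\log n}+\log n)\le C\xi$. So for $C_1$ large, w.h.p.,
$$\big|s|\Gamma(y)\cap B|-I_B(y)\big|\le\eta\tag{4}$$
for all these $y$ and $B$. The case $y=\infty$ is the claim about $X$.

Put $Y(z)=s|S'\cap B(z,\epsilon)|$. Then $Y\le M$ and $S'\subseteq\Gamma(Y)$. If $Y\le y_j$, then $S'\subseteq\Gamma(y_j)$, and (4) gives $Y\le y_{j+1}$. Thus $s|S'\cap B|\le I_B(y_j)+\eta$ for every $j$. Letting $j\to\infty$ proves the upper bound.

For $i\in\Gamma(y^-)$, (4) gives
$$s|\Gamma(y^-)\cap B(x_i,\epsilon)|\ge Ty^-(x_i)-\eta=y^-(x_i)\ge s(\theta_i+1).$$
So every member of $\Gamma(y^-)$ passes against $\Gamma(y^-)$, and $\Gamma(y^-)\subseteq S'$ by maximality. The lower bound follows from (4). ∎

### A front estimate

Both parts of Lemma 3 come from the following statement. Let $K$ be the uniform probability density on the unit ball.

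**Lemma 5.** Fix $c_1,\sigma_0>0$ and $q\in(0,1)$. There is a constant $C$ with the following property. Let $0<\eta\le\gamma\le1/2$ and $R\ge C/\gamma$. Let $\Phi:\mathbb R\to[0,M]$ be nondecreasing and $M$-Lipschitz, with
$$\Phi(\sigma)\le(q\sigma-\eta)_+\qquad(0\le\sigma\le2\sigma_0),\tag{5}$$
$$\int_0^w(\sigma-\Phi(\sigma))\,d\sigma\ge c_1\big(\gamma+(w-y_b)^2\big)\qquad(\sigma_0\le w\le M).\tag{6}$$
Suppose $u$ is bounded and measurable, $u\le K*\Phi(u)$ on $B(0,3R-1)$, and $u\le0$ on $B(0,R)$. Then $u\le0$ on $B(0,3R-C\log(1/\eta))$.

*Proof.* **Reduction to one dimension.** Let $g(\rho)=\Phi(\sup_{B(0,\rho)}u)$ for $\rho\ge R$, and $g(\rho)=0$ otherwise. Then $g$ is nondecreasing and $\Phi(u(x))\le g(|x|)$. Let $\kappa$ be the one-dimensional marginal of $K$, and put $w=\kappa*g$. This function is nondecreasing, takes values in $[0,M]$, and is $M\|\kappa\|_\infty$-Lipschitz.

For $|x|=\rho\ge R\ge2$ and $|e|\le1$, we have $|x+e|\le\rho+e\cdot x/\rho+1/R$. Hence $K*\Phi(u)(x)\le w(\rho+1/R)$, and
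$$\sup_{B(0,\rho)}u\le w(\rho)+C'/R\qquad(R\le\rho\le3R-1).\tag{7}$$
In particular, $g\le\Phi(w)+C'M/R$ on $(-\infty,3R-1]$.

**An area inequality.** We claim that for every $\rho$,
$$\int_{-\infty}^\rho(w-g)\,dw\le\tfrac12\big(w(\rho+2)-w(\rho)\big)^2.\tag{8}$$
Let $v=g(\rho+1)$, which we may assume is positive. Set $\tilde g=\min(g,v)$ and $\tilde w=\kappa*\tilde g$. These agree with $g$ and $w$ on $(-\infty,\rho]$.

Almost everywhere, $\tilde g/v$ is the distribution function of a random variable $Z$. Then $\tilde w/v$ is the distribution function of $Z'+\zeta$, where $Z'$ is a copy of $Z$, $\zeta\sim\kappa$, and all three are independent. The variable $Z-Z'-\zeta$ is symmetric and has a density, so
$$\int_{\mathbb R}\tilde g\,d\tilde w=v^2\,\mathbb P(Z\le Z'+\zeta)=\frac{v^2}2=\int_{\mathbb R}\tilde w\,d\tilde w.$$
The left side of (8) therefore equals
$$\int_\rho^\infty(\tilde g-\tilde w)\,d\tilde w\le\int_\rho^\infty(v-\tilde w)\,d\tilde w=\tfrac12(v-w(\rho))^2.$$
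Since $w(\rho)\le v\le w(\rho+2)$, this proves (8).

**Growth.** Suppose $\rho\le3R-1$ and $w(\rho)\ge\sigma_0$. The left side of (8) is at least
$$\int_0^{w(\rho)}(\sigma-\Phi(\sigma))\,d\sigma-C'M^2/R.$$
By (6) and $R\ge C/\gamma$ with $C$ large,
$$w(\rho+2)-w(\rho)\ge c\big(\sqrt\gamma+|w(\rho)-y_b|\big).$$
Advance $\rho$ in steps of two. While $w$ stays below $y_b$, the quantity $\sqrt\gamma+y_b-w$ shrinks geometrically but remains at least $\sqrt\gamma$. Once $w\ge y_b$, the quantity $\sqrt\gamma+w-y_b$ grows geometrically. So $w$ would exceed $M$ after $O(\log(1/\gamma))$ steps. It follows that $w(\rho_1)<\sigma_0$ for $\rho_1=3R-C''\log(1/\gamma)$.

**Contraction.** By (7), $u\le2\sigma_0$ on $B(0,\rho_1)$. By (5), a bound $u\le\sigma$ with $\sigma\in[0,2\sigma_0]$ improves to $u\le(q\sigma-\eta)_+$ when the radius is reduced by one. After $O(\log(1/\eta))$ reductions, the bound is zero. ∎

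### Proof of Lemma 3

Rescale space so that $\epsilon$ becomes $1$, and put $R=r/\epsilon$. Then $Ty=K*(\mu\psi(y))$. Using (3), choose $\sigma_0\le1/(4b)$ and $q\in[1/3,1)$ such that $2\sigma_0<y_b-y_a$ and $b\psi'\le q$ on $[y_b-2\sigma_0,y_b]$.

We apply Lemma 5 with $\gamma=\gamma_0$. The constant $c_1$ obtained below does not depend on $C_2$ once $C_2$ is large. Since $R\gamma_0\ge rC_2$, the condition on $R$ can be met. Also $\log(1/\eta)=O(\log n)=o(R)$.

**(i)** Put $u=y^+-3\eta$ and
$$\Phi(\sigma)=\big((1-\gamma_0)b\,\psi(\sigma+3\eta)-2\eta\big)_+.$$
If $z$ is low, then $u\le K*\Phi(u)$ on $B(z,3R-1)$. Since $b\psi(y)\le y/3$ on $[0,2/(3b)]$, condition (5) holds for large $n$. Moreover,
$$\int_0^w(\sigma-\Phi)\,d\sigma\ge U(w)+\gamma_0b\int_0^w\psi-3bM\eta.$$
By (3), this gives (6) when $C_2/C_1$ is large.

On $B(z_0,3R)$ we have $\mu\psi(y^+)\le(a'/a)y^+$. Iterating,
$$y^+\le(a'/a)^jM+\frac{\eta}{1-a'/a}\quad\text{on }B(z_0,3R-j).$$
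For a constant $j$, this is at most $\sigma_0$. The contraction step of Lemma 5 then gives $u\le0$ on $B(z_0,2R)$.

Now move along the path in steps of length at most $R$. If $u\le0$ on $B(z',2R)$ and $z''$ is the next point, then $u\le0$ on $B(z'',R)$. Lemma 5 extends this to $B(z'',3R-C\log n)$, which contains $B(z'',2R)$. Induction proves (i).

**(ii)** Let $p_0=y_b$ on $B(z,R)$ and $p_0=-\eta$ elsewhere. The iteration $p_{j+1}=\max(p_0,Tp_j-\eta)$ increases to a bounded function $p$ with $p=\max(p_0,Tp-\eta)$. Put $u=y_b-p$ and
$$\Phi(\sigma)=\big(y_b+\eta-(1+\gamma_0)b\,\psi(y_b-\sigma)\big)_+.$$
Then $u\le0$ on $B(z,R)$. Since $z$ is high, $u\le K*\Phi(u)$ on $B(z,3R-1)$.

Let $\Phi_0(\sigma)=y_b-b\psi(y_b-\sigma)$, which is positive for $\sigma>0$. On $[0,2\sigma_0]$ we have $\Phi_0(\sigma)\le q\sigma$, and $\gamma_0b\psi(y_b-\sigma)\ge2\eta$ when $C_2/C_1$ is large. This gives (5).

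Next, $\Phi\le\Phi_0+\eta$ on $[0,M]$, and $\Phi\le\Phi_0+\eta-c\gamma_0$ on $[\sigma_0/2,\sigma_0]$ for large $n$. Also
$$\int_0^w(\sigma-\Phi_0)\,d\sigma=U(y_b-w)-U(y_b)=U(y_b-w).$$
For $w\in[\sigma_0,M]$, this is at least $c(w-y_b)^2$ by (3). So (6) holds.

Lemma 5 now gives $p\ge y_b$ on $B(z,3R-C\log n)$. On $B(z,R)$, therefore,
$$Tp-\eta\ge(1+\gamma_0)y_b-\eta\ge p_0.$$
Elsewhere $Tp-\eta\ge p_0$ holds trivially. Hence $p=Tp-\eta$, and (2) gives $y^-\ge p$. ∎

### Proof of Lemma 4

**Dense sets.** Condition on $X$. By Lemma 2, we may assume that every ball of radius $\epsilon$ contains at most $M/s$ sample points. Any $j$ distinct arcs are all present with probability at most $s^j$.

Call a vertex set of size $u$ *dense* if it is connected in $G$ and spans at least $3u/2$ arcs. Necessarily $u\ge3$. Such a set contains an oriented spanning tree and $j=\lceil u/2\rceil$ further arcs. For $2eus\le1$, the expected number of dense $u$-sets containing a given vertex is thus at most
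$$(2eM)^{u-1}\binom{u^2}{j}s^j\le(Cus)^{u/2}.\tag{9}$$
Choose $\alpha>0$ so small that this is at most $e^{-4u}$ for $u\le\alpha/s$. A union bound shows that w.h.p.:

**(A)** No dense set has size between $\log n$ and $\alpha/s$.

By (1) and (9), the expected number of dense sets of size below $\log n$ that meet a given cell is $O(s^{-1}s^{3/2})$. This is at most $e^{-4}$ for large $n$. Disjoint sets are dense independently of one another, so $j$ disjoint ones occur with probability at most $e^{-4j}$. There are at most $n$ occupied cells, so w.h.p.:

**(B)** No cell meets $\lceil\log n\rceil$ disjoint dense sets of size below $\log n$.

Let $G'$ be any spanning subgraph of $G[S]$ with all out-degrees at least two. Call a component *large* if it has at least $\log n$ vertices. Every component of $G'$ is dense. By (B), at most $(\log n)^2$ core vertices in each cell lie outside large components. Taking $G'=G[S]$ proves (i).

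**Expansion.** Let $x$ belong to a large component of $G'$, and let $T_j$ be the set of vertices within $j$ undirected steps of $x$ in $G'$. For $j\ge\log n$ we have $|T_j|\ge\log n$. The set $T_{j+1}$ is connected and spans at least $2|T_j|$ arcs. By (A), either $|T_{j+1}|>\alpha/s$ or $|T_{j+1}|>\frac43|T_j|$. Since $1+1/\log(4/3)<5$, we obtain:

**(C)** The component of $x$ has more than $\alpha/s$ vertices in $B(x,5\epsilon\log n)$.

This ball is covered by $O((\log n)^D)$ balls of radius $\epsilon$ centered in it. Lemma 2 gives $s|S\cap B(z,\epsilon)|\le y^+(z)$. Under the hypothesis of (ii), the ball therefore contains $O(\eta(\log n)^D/s)=o(1/s)$ core vertices. This contradicts (C) and proves (ii).

**Merging.** Call a cell *good* if $y^-\ge y_b$ on it. Since $y^-$ is at most the local average of $\mu$, uniform continuity gives $\mu\ge y_b/2$ on good cells for large $n$. Applying Lemma 2 to an inscribed ball shows that every good cell has at least $c/s$ core vertices.

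Condition on $X$ and on a sequence $(S_j)$ with this property. We do not condition on (A) or (B), and intersect with those events afterwards. By Lemma 1, the out-neighborhoods in $G[S]$ are independent. Given its size, that of $i$ is a uniform subset of $N_i\cap S$.

Order each out-neighborhood at random, and let $G'$ keep the first two arcs. These two arcs are independent of the out-degree. For $i$ in a good cell, $s|N_i\cap S|\in[c,M]$, so by Poisson approximation a third arc exists with probability at least $c$. Given $G'$, the third arcs are independent. That of $i$ hits any specified point of $N_i\cap S$ in another component of $G'$ with probability at least $cs$.

Say that a component of $G'$ is *heavy* in a cell if it has at least $H=c_2/(s(\log n)^D)$ vertices there, where $c_2$ is a small constant. Consider two components that are heavy in equal or touching good cells. The probability that no third arc joins them is at most $\exp(-csH^2)$, which is at most $n^{-3}$ by (1). There are at most $n^2$ pairs of components, so w.h.p. all such pairs are joined in $G[S]$.

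For $c_2$ small enough, (B) and (C) have two consequences.

1. A large component containing $x$ is heavy in some cell meeting $B(x,5\epsilon\log n)$. This follows from (C), since there are $O((\log n)^D)$ such cells.
2. Every good cell has a heavy component. Indeed, only $O((\log n)^D/s)$ sample points lie within $5\epsilon\log n$ of the cell. By (C), it therefore meets $O((\log n)^D)$ large components. Together these contain at least $c/s-(\log n)^2\ge c/(2s)$ of its vertices.

The $6\epsilon\log n$-neighborhood of $V$ is connected. The cells meeting it are good and form a family connected under touching. By the second consequence, all components heavy in these cells lie in one cluster. By the first, this cluster contains every large component of $G'$ that has a vertex in a cell meeting $V$. This proves (iii). ∎

### Proof of Theorem 1

**(i)** Let $z\in E$. A path in the open set $\{\mu_0<b\}$ joins $z$ to a point where $\mu_0<a$. The path is compact and $\mu\to\mu_0$ uniformly, so Lemma 3(i) applies for suitable fixed $r$ and $a'$. Thus $y^+\le3\eta$ on $B(z,2r)$ for large $n$. By Lemma 4(ii), w.h.p. no cluster meets $B(z,r)$. A finite cover completes the proof.

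**(ii)** Let $V\ni x$ be as in the definition of $W$. For a small fixed $r$ and large $n$, every point of $\partial V$ is high. Hence $y^-\ge y_b$ within $2r$ of $\partial V$.

Define $p=\max(y^-,y_a)$ on $V$ and $p=y^-$ elsewhere. Within $\epsilon$ of $V$, we have $p\ge y_a$ and $\mu\ge a+c$. So on $V$,
$$Tp-\eta\ge(a+c)\psi(y_a)-\eta\ge y_a.$$
Also $Tp-\eta\ge Ty^--\eta=y^-$ everywhere. Thus $p\le Tp-\eta$, and (2) gives $y^-\ge y_a$ on $V$.

Let $\varphi=\mu_0(x)\psi$. Substitute the equations for $y^\pm$ into themselves $j$ times, with $j$ fixed. Continuity of $f$ gives
$$\varphi^{\circ j}(y_a)-o(1)\le y^-\le y^+\le\varphi^{\circ j}(M)+o(1)$$
uniformly on $B(x,\epsilon)$. Since $\mu_0(x)>a$ and $\chi$ decreases on $[y_a,\infty)$, the map $\varphi$ has a unique fixed point $y>y_a$. Both sequences of iterates converge to it.

Lemma 2 now gives $s|S\cap B(x,\epsilon)|\to\mu_0(x)\psi(y)$ and $s|X\cap B(x,\epsilon)|\to\mu_0(x)$ in probability. By Lemma 4(i), the unclustered core vertices are negligible.

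**(iii)** Write $E_t,W_t$ for the sets defined by $tf$. We claim that $x\notin E_t$ implies $x\in W_{t'}$ for every $t'>t$.

If $tf(x)\ge b$, a small ball around $x$ shows this. Otherwise, let $V$ be the component of $\{tf<b\}$ containing $x$. Then $tf\ge a$ on $\overline V$, so $V$ is bounded, and $tf=b$ on $\partial V$. Hence $V\subseteq W_{t'}$.

The closed sets $\mathbb R^D\setminus(E_t\cup W_t)$ are therefore pairwise disjoint. Only countably many of them can have positive measure. ∎

### Proof of Theorem 2

For $C$ and $n$ large, $(1+\gamma)b\le t\lambda\le(1+2\gamma)b$. So Assumption 1 holds with $t_0=b/\lambda$. Choose $r>0$ and $a'<a$ such that:

* $\partial L$ has a tubular neighborhood of radius $5r$;
* each of the finitely many components of $\mathbb R^D\setminus L$ contains a closed ball of radius $4r$ on which $t_0f<a'$.

Take $\gamma_0$ and $\delta$ from Lemma 3. We may assume $\gamma\ge\gamma_0$.

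**Outside $L$.** Put $h_0=(3\lambda\gamma/\check C)^{1/\beta}$. If $d(x,L)\ge h_0$ and $n$ is large, then $f(x)\le(1-3\gamma)\lambda$. This follows from the decay condition up to distance $r_c$, and from compactness beyond it. At such points $\mu\le(1-\gamma)b$.

In each component of $\mathbb R^D\setminus L$, consider the points at distance at least $3r+h_0$ from $L$. They are low, and they include the center of the chosen ball. They form a path-connected set, because the component retracts onto them along the normals of $\partial L$. Every $x$ with $d(x,L)\ge h_0+\delta$ is within $3r-\delta$ of such a point.

Lemma 3(i) gives $y^+(x)\le3\eta$ for all these $x$. By Lemma 4(ii), w.h.p. every cluster lies within $h_0+\delta+5\epsilon\log n\le h$ of $L$.

**Inside $L$.** On $L$ we have $\mu\ge(1+\gamma)b$, so points of $L$ at distance at least $3r$ from $\partial L$ are high. Every point of $L$ at distance at least $\delta$ from $\partial L$ is within $3r-\delta$ of one of them. By Lemma 3(ii), $y^-\ge y_b$ at every such point.

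The set
$$V_i=\{x\in L_i:d(x,\partial L)\ge\delta+7\epsilon\log n\}$$
is a retract of $L_i$, and so is connected. Lemma 4(iii) provides a cluster $\widehat L_i$ with at least $c/s$ vertices in every cell meeting $V_i$. In particular, $|\widehat L_i|\ge c\epsilon^{-D}/s\ge cn$, and every point of $L_i$ is within $h$ of $\widehat L_i$.

The $L_i$ are at positive distance from one another, arcs have length at most $\epsilon$, and all clusters lie within $h\to0$ of $L$. So the $\widehat L_i$ are distinct, and each lies within $h$ of its own $L_i$. This proves both Hausdorff bounds.

Any other clustered point lies either in a cell meeting some $V_i$ or within $h$ of $\partial L$. By Lemma 4(iii) and (1), there are $O(\epsilon^{-D}(\log n)^2)=o(n)$ points of the first kind. The expected number of the second kind is $O(hn)$, so w.h.p. there are at most $\sqrt h\,n=o(n)$. Hence $\widehat L_1,\dots,\widehat L_\ell$ are the $\ell$ largest clusters. ∎
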